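# A Short Proof of the Performance Guarantee for Learning Online with Guidance Offline

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations are a common remedy for sparse rewards in reinforcement learning. The LOGO algorithm of Rengarajan et al. (2022) uses them with a guarantee, a two-part lower bound on the change in return over one iteration. The published proof relies twice on a perturbation bound for state visitation distributions. We give a short, self-contained proof that needs no such bound. The idea is to read the performance difference identity backwards, so that the true improvement, the surrogate objective and the trust region are all averages over the same distribution. We obtain the first part of the guarantee exactly as stated. The second part is false as printed. With discount factor $\gamma$ and guidance radius $\delta_k$, we prove it for $\delta_k\ge 2(1-\gamma)/9$ and refute it for every $0<\delta_k\le(1-\gamma)/49$. We also prove a corrected version that holds for all radii and is stronger than what the original argument yields.

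## 1 Introduction

When rewards are sparse, a reinforcement learning agent may explore for a long time before it receives any signal. Learning Online with Guidance Offline (LOGO) (Rengarajan et al., 2022) addresses this by alternating two updates. One is a step of trust region policy optimization (TRPO) (Schulman et al., 2015). The other moves the policy a limited distance toward a behavior policy. Theorem 1 of Rengarajan et al. bounds the resulting change in return from below, first when the behavior policy has an advantage over the learner and then when it does not.

The difficulty in their proof is a mismatch of distributions. The TRPO step controls averages over the states visited by the old policy, while the usual formula for the improvement averages over the states visited by the new one. Their analysis bridges this gap with results of Achiam et al. (2017), which compare the two distributions by perturbing the matrix inverse $(I-\gamma P_\pi)^{-1}$. It then invokes the same comparison for the guidance step. Can the mismatch be avoided altogether?

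We show that it can. Exchanging the two policies in the performance difference identity expresses the improvement as an average over the states of the *old* policy. This expression differs from the TRPO objective only in its action-value function, and the same identity bounds that difference.

The paper makes three contributions. (i) We prove the guarantee using only a telescoping sum and the inequalities of Pinsker and Jensen, for an arbitrary policy class. The complete argument is in Appendices A and B. (ii) We correct the second part of the theorem, whose published proof treats a Kullback–Leibler (KL) constraint as a total variation (TV) constraint. (iii) We give a two-state example showing that the correction is necessary, and that for small radii the corrected term is optimal up to a constant.

### 1.1 Related Work

**Policy Improvement Bounds:** The performance difference identity is due to Kakade & Langford (2002). Our Proposition 1 is a result of Achiam et al. (2017), in the form used by Rengarajan et al., and only its proof differs here. Dai & Gluzman (2021) sharpen the underlying bound through a finer perturbation analysis of visitation distributions. Working with values instead has precedents. Tang et al. (2020) expand the return through differences of action-value functions. Nearest to our argument is the finite-horizon "adaptive" bound of Li et al. (2025), which weighs the policy change at one step, averaged under the old policy, against the change in the remaining trajectory. That bound is derived from importance ratios and also involves worst-case divergences between the policies.

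**Exact Updates:** Kuba et al. (2022) show that TRPO improves the return monotonically when it is solved exactly over all policies and the sampling distribution has full support. Our proof needs neither condition (see Remarks 2 and 3).

**Returns under a KL Constraint:** Combining the KL chain rule with Pinsker's inequality is a known device. Li et al. (2025) use it to obtain the horizon exponent $3/2$. Our KL estimate in Lemma 1(ii) also follows from Pinsker's inequality and Lemma A.1 of Moulin & Neu (2023), although we prove it directly. For Lemma 1(i) we keep the one-line decomposition of Rengarajan et al.

## 2 Preliminaries and Problem Setting

### 2.1 Preliminaries

Fix a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, bounded reward $R$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. Like Rengarajan et al., we write sums over states and actions. For Borel spaces, the proof of Theorem 1 is the same with integrals. Maxima over infinite sets are read as suprema.

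For a policy $\pi$ with trajectories $\tau=(s_0,a_0,s_1,a_1,\dots)$, put

$$V^\pi(s)=\mathbb E_{\tau\sim\pi}\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').$$

The advantage is $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$, and the return is $J(\pi)=\mathbb E_{s\sim\mu}[V^\pi(s)]$. The visitation distribution is $d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s\,|\,\pi)$, where $s_0\sim\mu$.

**Definitions and Notations:** We write $\|\cdot\|$ for the supremum norm and set $R_{\max}=\|R\|$. For a function $f$ on $\mathcal S\times\mathcal A$, let $\pi f$ be the function $s\mapsto\sum_a\pi(s,a)f(s,a)$. In particular, $\pi Q^\pi=V^\pi$. Logarithms are natural, $D_{\rm KL}(p,q)=\sum_xp(x)\log\frac{p(x)}{q(x)}$, and $D_{\rm TV}(p,q)=\frac12\sum_x|p(x)-q(x)|$. For policies $\sigma,\pi,\tilde\pi$, let

$$D^\sigma_{\rm KL}(\pi,\tilde\pi)=\mathbb E_{s\sim d^\sigma}\big[D_{\rm KL}(\pi(s,\cdot),\tilde\pi(s,\cdot))\big].$$

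In $D^{\max}_{\rm KL}$ and $D^{\max}_{\rm TV}$, a maximum over states replaces the average.

### 2.2 Problem Setting

The learner is guided by a behavior policy $\pi_{\rm b}$, which need not be optimal. Rengarajan et al. express its usefulness to a policy $\pi$ through the following condition on $\pi$.

**Assumption 1.** *$(\pi_{\rm b}A^\pi)(s)\ge\beta>0$ at every state $s$.*

The task is to bound the change in return over one iteration, with and without this assumption.

## 3 Algorithm and Performance Guarantee

### 3.1 Algorithm

An iteration of LOGO starts from a policy $\pi_k$ and uses radii $\delta,\delta_k\ge0$. We let both steps range over any class $\Pi$ that contains $\pi_k$, such as all policies or a parametric family.

**Step 1: Policy Improvement:** Choose

$$\pi_{k+1/2}\in\arg\max_{\pi\in\Pi}\ \mathbb E_{d^{\pi_k}}[\pi A^{\pi_k}]\quad\text{s.t.}\quad D^{\pi_k}_{\rm KL}(\pi,\pi_k)\le\delta.\tag{1}$$

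**Step 2: Policy Guidance:** Choose

$$\pi_{k+1}\in\arg\min_{\pi\in\Pi}\ D^\pi_{\rm KL}(\pi,\pi_{\rm b})\quad\text{s.t.}\quad D^{\max}_{\rm KL}(\pi,\pi_{k+1/2})\le\delta_k.\tag{2}$$

### 3.2 Performance Guarantee

Put $\epsilon_k=\|A^{\pi_k}\|$ and $\epsilon_{k+1/2}=\|A^{\pi_{k+1/2}}\|$. We measure the size of the guidance step by

$$m_k=\min\Big\{2D^{\max}_{\rm TV}(\pi_{k+1},\pi_{k+1/2}),\ \sqrt{2(1-\gamma)\delta_k}\Big\}.$$

Each step has its own estimate, proved in Appendix B.

**Proposition 1** (Achiam et al., 2017). *The update (1) satisfies*

$$J(\pi_{k+1/2})-J(\pi_k)\ge-\frac{\sqrt{2\delta}\,\gamma\epsilon_k}{(1-\gamma)^2}.\tag{3}$$

**Lemma 1.** *Let $\pi_{k+1}$ be given by (2).*

*(i) Under Assumption 1 for $\pi_{k+1/2}$,*

$$(1-\gamma)\big(J(\pi_{k+1})-J(\pi_{k+1/2})\big)\ge\beta-\epsilon_{k+1/2}\sqrt{2D^{\pi_{k+1}}_{\rm KL}(\pi_{k+1},\pi_{\rm b})}.\tag{4}$$

*(ii) With or without that assumption,*

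$$|J(\pi_{k+1})-J(\pi_{k+1/2})|\le\frac{R_{\max}m_k}{(1-\gamma)^2}.\tag{5}$$

Adding the estimates for the two steps gives the guarantee.

**Theorem 1.** *Consider one iteration (1)–(2).*

*(i) Under Assumption 1 for $\pi_{k+1/2}$,*

$$J(\pi_{k+1})-J(\pi_k)\ge-\frac{\sqrt{2\delta}\,\gamma\epsilon_k}{(1-\gamma)^2}+\frac{\beta}{1-\gamma}-\frac{\epsilon_{k+1/2}}{1-\gamma}\sqrt{2D^{\pi_{k+1}}_{\rm KL}(\pi_{k+1},\pi_{\rm b})}.\tag{6}$$

*(ii) With or without that assumption,*

$$J(\pi_{k+1})-J(\pi_k)\ge-\frac{\sqrt{2\delta}\,\gamma\epsilon_k+R_{\max}m_k}{(1-\gamma)^2}.\tag{7}$$

*In particular, if $\delta_k\ge2(1-\gamma)/9$, or if $D^{\max}_{\rm TV}(\pi_{k+1},\pi_{k+1/2})\le\delta_k$, then*

$$J(\pi_{k+1})-J(\pi_k)\ge-\frac{\sqrt{2\delta}\,\gamma\epsilon_k+3R_{\max}\delta_k}{(1-\gamma)^2}.\tag{8}$$

*Remark 1 (Comparison of statements).* Inequality (6) is part (i) of the original theorem. The divergence there carries an unspecified superscript $\pi$, which its derivation shows to be $\pi_{k+1}$.

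Part (ii) of the original asserts (8) whenever Assumption 1 fails. Its proof (Appendix B.2 there) takes $D^{\max}_{\rm TV}(\pi_{k+1},\pi_{k+1/2})\le\delta_k$ from (2), but (2) constrains the KL divergence. What that proof establishes is (7) with $3D^{\max}_{\rm TV}(\pi_{k+1},\pi_{k+1/2})$ in place of $m_k$, which is weaker than (7). Section 4 shows that (8) is false without a further condition.

*Remark 2 (Comparison of proofs).* The original proof imports Proposition 1 from Achiam et al. There it is derived from their Theorem 1 and Corollaries 1 and 3, which rest on their matrix perturbation bound for $\|d^\pi-d^{\tilde\pi}\|_1$. That bound is imported again for Lemma 7 of Rengarajan et al. Here the first chain of results is replaced by one display, and the second by a one-line consequence of the performance difference identity.

The proof also uses little about the updates. It needs only that both are feasible and that the objective of (1) is nonnegative at $\pi_{k+1/2}$.

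*Remark 3 (Unrestricted updates).* Suppose the MDP is countable and (1) is solved exactly over all policies. Then the terms containing $\delta$ can be deleted from (6)–(8). This is the monotonicity of Kuba et al. (2022), extended here to distributions without full support. It is not needed for Theorem 1.

To see it, note that $\pi_{k+1/2}A^{\pi_k}\ge0$ on the support of $d^{\pi_k}$. Otherwise, resetting the policy to $\pi_k$ at an offending state would raise the objective and preserve feasibility. On that support, the finite divergence allows $\pi_{k+1/2}$ to use only actions that $\pi_k$ uses, so its trajectories stay in the support. Identity (10) below now gives $J(\pi_{k+1/2})\ge J(\pi_k)$.

## 4 Necessity of the Correction

A KL ball of radius $\delta_k$ permits changes of order $\sqrt{\delta_k}$ in the action probabilities, and the return can change by the same order. The next result, proved in Appendix C, turns this into a counterexample.

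**Proposition 2.** *Let $\gamma\in(0,1)$ and $0<\delta_k\le(1-\gamma)/49$, and let $\Pi$ contain all policies. There are an MDP with two states, two actions and $R_{\max}=1$, and policies $\pi_k,\pi_{\rm b}$, with the following property. For all sufficiently small $\delta>0$ and any solutions of (1)–(2), the policy $\pi_{k+1/2}$ violates Assumption 1, inequality (8) fails, and*

$$J(\pi_{k+1})-J(\pi_k)\le-\frac7{15}\cdot\frac{\sqrt{(1-\gamma)\delta_k}}{(1-\gamma)^2}.\tag{9}$$

The threshold $2(1-\gamma)/9$ in Theorem 1 is therefore optimal up to an absolute constant. In the range of Proposition 2, so is the term $\sqrt{2(1-\gamma)\delta_k}$. In particular, the schedule that keeps the worst-case guidance loss at the order $\sqrt\delta$ of the TRPO term is $\delta_k=O(\delta)$. The schedule $\delta_k=O(\sqrt\delta)$ suggested by (8) does not suffice.

## 5 Conclusion

We gave a short proof of the performance guarantee for LOGO. Reading the performance difference identity from the side of the old policy removes the distribution mismatch, and with it the perturbation analysis behind the original proof. The first part of the guarantee holds as stated. The second holds as stated when $\delta_k\ge2(1-\gamma)/9$, while for sufficiently small radii its linear dependence on $\delta_k$ must be replaced by a square root.

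## References

- J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017. arXiv:1705.10528.
- J. G. Dai and M. Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. G. Kuba, C. Schroeder de Witt, and J. Foerster. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022. arXiv:2201.02373.
- Y. Li, J. Liu, J. Xu, Y. Tong, Z. Li, Q. Liu, and B. Wang. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.
- A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. arXiv:2302.14004, 2023.
- D. Rengarajan, G. Vaidya, A. Sarvesh, D. Kalathil, and S. Shakkottai. Reinforcement learning with sparse rewards using guidance from offline demonstration. *ICLR*, 2022. arXiv:2202.04628.
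- J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.
- Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. arXiv:2003.06259, 2020.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Useful Technical Results

We need two standard facts. The first is the performance difference identity (Kakade & Langford, 2002), together with a by-product of its proof.

**Lemma 2.** *All policies $\pi,\tilde\pi$ satisfy*

$$(1-\gamma)\big(J(\pi)-J(\tilde\pi)\big)=\mathbb E_{d^\pi}[\pi A^{\tilde\pi}]=\mathbb E_{d^\pi}[(\pi-\tilde\pi)Q^{\tilde\pi}],\tag{10}$$

$$\|Q^\pi-Q^{\tilde\pi}\|\le\frac{\gamma}{1-\gamma}\|A^{\tilde\pi}\|.\tag{11}$$

*Proof.* Given the trajectory up to $(s_t,a_t)$, the mean of $R(s_t,a_t)+\gamma V^{\tilde\pi}(s_{t+1})-V^{\tilde\pi}(s_t)$ is $A^{\tilde\pi}(s_t,a_t)$. Multiplying by $\gamma^t$ and telescoping gives

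$$V^\pi(s)-V^{\tilde\pi}(s)=\mathbb E_{\tau\sim\pi}\Big[\sum_{t\ge0}\gamma^tA^{\tilde\pi}(s_t,a_t)\,\Big|\,s_0=s\Big].$$

Averaging over $s\sim\mu$ proves (10), since $\pi A^{\tilde\pi}=(\pi-\tilde\pi)Q^{\tilde\pi}$. The right side is at most $\|A^{\tilde\pi}\|/(1-\gamma)$ in absolute value. This proves (11), since $\|Q^\pi-Q^{\tilde\pi}\|\le\gamma\|V^\pi-V^{\tilde\pi}\|$. ∎

The second is Pinsker's inequality, $D_{\rm TV}(p,q)\le\sqrt{D_{\rm KL}(p,q)/2}$ for all distributions $p,q$ (Tsybakov, 2009, Lemma 2.5). For bounded $f$ it gives

$$|\mathbb E_pf-\mathbb E_qf|\le2\|f\|D_{\rm TV}(p,q)\le\|f\|\sqrt{2D_{\rm KL}(p,q)}.\tag{12}$$

Applying this at each state and then using Jensen's inequality, we obtain

$$\big|\mathbb E_{d^\sigma}[(\pi-\tilde\pi)f]\big|\le\|f\|\sqrt{2D^\sigma_{\rm KL}(\pi,\tilde\pi)}.\tag{13}$$

## B Proof of the Results in Section 3

Throughout this appendix, write $\pi=\pi_k$, $\pi'=\pi_{k+1/2}$ and $\pi''=\pi_{k+1}$.

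### B.1 Proof of Proposition 1

The policy $\pi$ is feasible in (1) with objective value $0$. Hence $\mathbb E_{d^\pi}[(\pi'-\pi)Q^\pi]=\mathbb E_{d^\pi}[\pi'A^\pi]\ge0$, and

$$
\begin{aligned}
(1-\gamma)\big(J(\pi')-J(\pi)\big)
&\overset{(a)}{=}\mathbb E_{d^\pi}\big[(\pi'-\pi)Q^{\pi'}\big]\\
&\overset{(b)}{\ge}\mathbb E_{d^\pi}\big[(\pi'-\pi)(Q^{\pi'}-Q^\pi)\big]\\
&\overset{(c)}{\ge}-\sqrt{2\delta}\,\|Q^{\pi'}-Q^\pi\|
\overset{(d)}{\ge}-\frac{\sqrt{2\delta}\,\gamma\epsilon_k}{1-\gamma}.
\end{aligned}
$$

Here $(a)$ is (10) for the pair $(\pi,\pi')$ with both sides negated, and $(b)$ subtracts the nonnegative objective value. Step $(c)$ is (13) with the constraint in (1), and $(d)$ is (11) for the pair $(\pi',\pi)$. ∎

### B.2 Proof of Lemma 1

(i) By (10), Assumption 1 and (13),

$$(1-\gamma)\big(J(\pi'')-J(\pi')\big)=\mathbb E_{d^{\pi''}}\big[\pi_{\rm b}A^{\pi'}+(\pi''-\pi_{\rm b})A^{\pi'}\big]\ge\beta-\epsilon_{k+1/2}\sqrt{2D^{\pi''}_{\rm KL}(\pi'',\pi_{\rm b})}.$$

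(ii) We treat the two entries of $m_k$ in turn. By (10), (12) and $\|Q^{\pi'}\|\le R_{\max}/(1-\gamma)$,

$$(1-\gamma)|J(\pi'')-J(\pi')|\le\|(\pi''-\pi')Q^{\pi'}\|\le\frac{2R_{\max}}{1-\gamma}D^{\max}_{\rm TV}(\pi'',\pi').$$

For the second entry, compare the laws of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi''$ and $\pi'$. Their log-likelihood ratio is $\sum_{j=0}^t\log\frac{\pi''(s_j,a_j)}{\pi'(s_j,a_j)}$. By the constraint in (2), each summand has mean at most $\delta_k$ under $\pi''$, so their KL divergence is at most $(t+1)\delta_k$. Applying (12) to $R(s_t,a_t)$ for each $t$ gives

$$(1-\gamma)|J(\pi'')-J(\pi')|\le R_{\max}\sum_{t\ge0}(1-\gamma)\gamma^t\sqrt{2(t+1)\delta_k}\le R_{\max}\sqrt{\frac{2\delta_k}{1-\gamma}}.$$

The last step is Jensen's inequality, since $t+1$ has mean $1/(1-\gamma)$ under the weights $(1-\gamma)\gamma^t$. ∎

### B.3 Proof of Theorem 1

Divide (4) by $1-\gamma$ and add (3) to get (6). Combine (5) with (3) to get (7). Either of the two final conditions gives $m_k\le3\delta_k$, and hence (8). ∎

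## C Proof of the Result in Section 4

*Proof of Proposition 2.* Put $h=1-\gamma$ and $u=\sqrt{\delta_k/h}\in(0,1/7]$. The states are *on* and *off*, and the process starts at *on*. There, the action *stay* pays $+1$ and keeps the state, while *quit* pays $-1$ and leads to *off*. At *off*, both actions pay $-1$ and keep the state. Every advantage function vanishes at *off*, so no policy satisfies Assumption 1.

For $x>0$, let $\sigma_x$ be the policy that quits at *on* with probability $p_x=hx/(1+hx)$ and is uniform at *off*. Its reward at time $t$ is $+1$ with probability $(1-p_x)^{t+1}$, so

$$J(\sigma_x)=\sum_{t\ge0}\gamma^t\big(2(1-p_x)^{t+1}-1\big)=\frac{1-x}{h(1+x)}.$$

Take $\pi_k=\sigma_1$ and $\pi_{\rm b}=\sigma_{1+u}$. The inequality $\log y\le y-1$ gives

$$D^{\max}_{\rm KL}(\pi_{\rm b},\pi_k)\le\frac{(p_{1+u}-p_1)^2}{p_1(1-p_1)}=\frac{hu^2}{(1+h+hu)^2}<\delta_k.$$

Both states have positive mass under $d^{\pi_k}$. By Pinsker's inequality, the feasible set of (1) therefore shrinks to $\{\pi_k\}$ as $\delta\to0$. Since $\pi_k$ gives every action positive probability, continuity yields $D^{\max}_{\rm KL}(\pi_{\rm b},\pi_{k+1/2})<\delta_k$ for all sufficiently small $\delta$.

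For such $\delta$, the policy $\pi_{\rm b}$ is feasible in (2) with objective value $0$. Every minimizer also has value $0$, so it agrees with $\pi_{\rm b}$ at the initial state *on* and has the same return. Thus

$$J(\pi_{k+1})-J(\pi_k)=-\frac{u}{h(2+u)}\le-\frac7{15}\cdot\frac uh,$$

which is (9). Since $\epsilon_k$ does not depend on $\delta$, the right side of (8) tends, as $\delta\to0$, to

$$-\frac{3u^2}{h}\ge-\frac37\cdot\frac uh>-\frac7{15}\cdot\frac uh.$$

Hence (8) fails for all sufficiently small $\delta>0$. ∎
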